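\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}

\title[Exact Unconstrained Models]{Exact Unconstrained Models for Vector Polynomial Optimization Problems with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the constraints of a vector polynomial optimization problem can always be removed. Given any feasible problem with semi-algebraic data, we construct an unconstrained polynomial problem which has the same Pareto values and whose Pareto solutions project onto the original ones. No constraint qualification, compactness or convexity is required. The new problem can be chosen to have either one additional variable or objectives of degree four, and both bounds are sharp. For integer data and a given bound on one feasible value, an unconstrained quartic problem with the same weak Pareto values can be written down in polynomial time. Finally, we determine all upper images and all Pareto fronts of polynomial problems, together with the number of variables needed to realize them.
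\end{abstract}
\maketitle

\section{Introduction}\label{Sec:1}

Two basic questions about a vector optimization problem over an unbounded set are whether it has a Pareto solution and what its Pareto values look like. For polynomial objectives, Kim, Ph\d{a}m and Tuyen \cite{KPT} studied these questions without constraints. Duan, Jiao, Wu and Zhou \cite{DJWZ} extended the existence theory to problems with constraints, at the price of a constraint qualification. Here we prove that every problem of the second kind is equivalent to one of the first kind.

We study the problem
\begin{align}\label{problem}
{\rm Min}_{\R^p_+}\;\{f(x)\colon x\in S\},\tag{VP}
\end{align}
where $S\subset\R^n$ is a nonempty semi-algebraic set and $f=(f_1,\ldots,f_p)\colon S\to\R^p$ is a semi-algebraic mapping. We do not assume that $S$ is closed or that $f$ is continuous. The problem has {\em polynomial data} if, as in \cite{DJWZ}, the mapping $f$ is polynomial and
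\[
S=\{x\in\R^n\colon g_1(x)=\cdots=g_l(x)=0,\ h_1(x)\ge0,\ldots,h_m(x)\ge0\}
\]
for some polynomials $g_i$ and $h_j$. The relations $\le$ and $<$ between vectors are componentwise, and $\e:=(1,\ldots,1)\in\R^p$. A vector $a$ {\em dominates} $b$ if $a\le b$ and $a\ne b$, and {\em strictly dominates} $b$ if $a<b$.

\subsection{Pareto values, solutions and exact models}
Our solution concepts are those of \cite{DJWZ,KPT}.

\begin{definition}
\begin{itemize}
\item[(i)] A point $y\in\cl f(S)$ is a {\em Pareto value} (resp., {\em weak Pareto value}) if no point of $f(S)$ dominates (resp., strictly dominates) it.
\item[(ii)] A point $x\in S$ is a {\em (weak) Pareto solution} if $f(x)$ is a (weak) Pareto value. The {\em Pareto front} is the set of Pareto values lying in $f(S)$.
\item[(iii)] The {\em upper image} is $f(S)+\R^p_+$. The {\em section} at $\bar y\in\R^p$ is $[f(S)]_{\bar y}:=f(S)\cap(\bar y-\R^p_+)$.
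\end{itemize}
For a polynomial mapping $F\colon\R^N\to\R^p$, these terms refer to the minimization of $F$ over all of $\R^N$.
\end{definition}

Throughout, $\pi$ denotes the projection onto the first $n$ coordinates.

\begin{definition}\label{def-model}
A polynomial mapping $F\colon\R^{n+n'}\to\R^p$ is an {\em exact model} of \eqref{problem}, with $n'$ additional variables, if there is a set $M\subset\R^{n+n'}$ such that
\begin{itemize}
\item[(E1)] $\pi(M)=S$, and $F=f\circ\pi$ on $M$;
\item[(E2)] for each $z\notin M$ there are $x'\in S$ and $t>0$ with $t\e\le F(z)-f(x')\le3t\e$.
\end{itemize}
\end{definition}

An exact model has the same upper image, Pareto values and weak Pareto values as \eqref{problem}. Moreover, $\pi$ maps its (weak) Pareto solutions onto those of \eqref{problem}. See Lemma~\ref{consequences}.

\subsection{Backgrounds}
The existence theorems of \cite{KPT,DJWZ} assume a bounded section together with one of four equivalent conditions: properness, the Palais--Smale condition, the Cerami condition and $M$-tameness. In \cite{DJWZ} the equivalence rests on the Mangasarian--Fromovitz constraint qualification at infinity. Other existence results use nonsmooth analysis \cite{KMPT}, regularity of leading terms \cite{Liu}, or nondegeneracy at infinity \cite{JLP}. Concerning the values, it is shown in \cite{KPT} that the Pareto values of an unconstrained problem lie in a semi-algebraic set of dimension at most $p-1$.

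The usual device for removing constraints is an exact penalty function. Fractional powers of residuals give exact penalties without a constraint qualification, but these are not differentiable; see Warga \cite{Warga}, and Jiao, Ph\d{a}m and Tuyen \cite{JPT} for unbounded feasible sets. Huyer and Neumaier \cite{HN} add one variable, and their penalty is singular where this variable vanishes. Differentiable exact penalties go back to Fletcher \cite{Fletcher}. The closest to ours is that of Xiao, Liu and Toh \cite{XLT}, who compose the objective with a ``constraint dissolving'' mapping and add the squared residual. We use the same shape of penalty. Both \cite{Fletcher} and \cite{XLT} require linearly independent constraint gradients, and their exactness is local. We know of no earlier result giving a globally exact polynomial penalty for arbitrary constraints, even when $p=1$.

Our work is also related to inverse problems in real algebraic geometry. Motzkin \cite{Motzkin} proved that each semi-algebraic subset of $\R^n$ is the projection of an algebraic subset of $\R^{n+1}$; see also Pecker \cite{Pecker}. Fernando \cite{Fernando} obtained a nonsingular algebraic set by using more variables. Gamboa's problem asks which sets are polynomial images of Euclidean spaces. The known constructions mainly concern sets with piecewise linear boundary, such as the open quadrant \cite{FG} and unbounded convex polyhedra \cite{FGU}; see \cite{CF} for an overview. In optimization, a result of a similar flavor is that of Bolte, Le, Pauwels and Vaiter \cite{BLPV}: every semi-algebraic function is the value function of a polynomial bilevel program.

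\subsection{Our contributions}
The results of the paper are the following.
\begin{itemize}
\item[(i)] Every problem \eqref{problem} has an exact model with {\em one} additional variable, and an exact model of degree at most {\em four} (Theorem~\ref{main}). Neither number can be lowered.
\item[(ii)] If $S$ is closed and $f$ is continuous, the quartic model can be chosen so that the unconstrained Palais--Smale, Cerami and tameness conditions for it characterize the properness of $f$ on $S$ at any level in $f(S)$ with a bounded section. No constraint qualification is involved (Corollary~\ref{PS}).
\item[(iii)] For integer data and a given bound on one feasible value, an unconstrained quartic problem with exactly the same weak Pareto values can be computed in polynomial time (Theorem~\ref{polytime}). The computation of Pareto values without convexity is raised as a question in \cite{DJWZ}. For weak Pareto values, this theorem reduces it to the unconstrained quartic case.
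\item[(iv)] Every nonempty semi-algebraic set $U$ with $U+\R^p_+=U$ is the image of a polynomial mapping on $\R^{p+1}$. Every semi-algebraic set of mutually nondominating points is the Pareto front of a polynomial mapping on $\R^p$. The dimensions $p+1$ and $p$ are optimal, and degree four suffices if more variables are allowed (Theorems~\ref{upper} and~\ref{front}).
\end{itemize}

Section~\ref{Sec:2} collects the tools we need. In Sect.~\ref{Sec:3} we lift the problem to a nonsingular variety, and in Sect.~\ref{Sec:4} we lower degrees. Exact models are constructed in Sect.~\ref{Sec:5} and applied to upper images and Pareto fronts in Sect.~\ref{Sec:6}. Section~\ref{Sec:7} lists some open questions.

\section{Preliminaries}\label{Sec:2}

The norm $\|\cdot\|$ is Euclidean. A set is {\em semi-algebraic} if it is a finite union of {\em pieces} $\{a=0,\ b_1>0,\ldots,b_\nu>0\}$, where $a$ and the $b_j$ are real polynomials. A mapping is semi-algebraic if its graph is. We use the Tarski--Seidenberg theorem and the basic dimension theory of these sets freely; see \cite{BCR}. A {\em quadric} is a polynomial of degree at most two.

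\begin{lemma}\label{growth}
If $\mu\colon\R^N\to\R_+$ is semi-algebraic and locally bounded, then $\mu(z)\le c(1+\|z\|^2)^\kappa$ on $\R^N$ for all sufficiently large integers $c$ and $\kappa$.
\end{lemma}
\begin{proof}
The function $\tau\mapsto\sup_{\|z\|\le\tau}\mu(z)$ is finite, nondecreasing and semi-algebraic. It grows at most polynomially by \cite[Proposition 2.6.1]{BCR}.
\end{proof}

The next statement is a special case of effective quantifier elimination \cite[Theorem 14.16]{BPR}. It and Lemma~\ref{effective} are needed only for Theorem~\ref{polytime}.

\begin{theorem}\label{QE}
There is an absolute constant $c_0\in\mathbb N$ with the following property. Let $\Theta\subset\R$ be defined by a formula $\exists z\in\R^N\ \forall z'\in\R^N\ \Psi(\theta,z,z')$, where $\Psi$ is a Boolean combination of sign conditions on four integer polynomials of degree at most four, with coefficients of at most $\beta$ bits. Then $\Theta$ has a quantifier-free description by integer polynomials with coefficients of at most $\beta2^{c_0N^2}$ bits.
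\end{theorem}

\begin{lemma}\label{effective}
Let $a_1,\ldots,a_\nu$ be integer quadrics whose common zero set $Z\subset\R^N$ is nonempty. One can compute in polynomial time a positive integer $E$, written in binary, such that for all $z\in\R^N$ and $\rho:=(1+\|z\|^2)^{1/2}$,
\[
\sum_ja_j(z)^2<(2\rho)^{-2E}\quad\Longrightarrow\quad\dist(z,Z)<\frac1{2\rho^2}.
\]
\end{lemma}
\begin{proof}
Let the coefficients of $a:=\sum_ja_j^2$ have at most $\beta$ bits, and put $E:=(\beta+4)2^{c_0N^2}+1$. For an integer $\tau\ge1$, consider
\[
\Theta_\tau:=\{a(z)\colon1+\|z\|^2\le\tau,\ \text{and }4\tau^2\|z-z'\|^2\ge1\text{ whenever }a(z')=0\}.
\]
This is a compact subset of $(0,\infty)$. It is defined as in Theorem~\ref{QE}, with coefficients of at most $(\beta+4)\log_2(2\tau)$ bits. If it is nonempty, its least element is a boundary point. That element is therefore a root of a nonzero integer polynomial whose coefficients are at most $(2\tau)^{E-1}$ in absolute value. Cauchy's bound for nonzero roots gives $\min\Theta_\tau\ge(2\tau)^{-E}$.

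Given $z$, take $\tau:=\lceil\rho^2\rceil\le2\rho^2$. If $a(z)<(2\rho)^{-2E}$, then $a(z)<(2\tau)^{-E}$, so $a(z)\notin\Theta_\tau$. Hence $\dist(z,Z)<1/(2\tau)\le1/(2\rho^2)$.
\end{proof}

\begin{definition}
An ideal $I\subset\R[z]=\R[z_1,\ldots,z_N]$ is {\em smooth} if $\R[z]/I$ is a smooth $\R$-algebra. Equivalently, $I$ is radical and its {\em complex} zero set is nonsingular. Components of different dimensions are allowed, and so is the unit ideal.
\end{definition}

We need the following standard facts; see \cite[\S\S25--30]{Matsumura} and \cite{Stacks}.

\begin{lemma}\label{smooth}
\begin{itemize}
\item[{\rm(i)}] If $I$ is smooth, then the mapping $I/I^2\to(\R[z]/I)^N$ induced by $\gamma\mapsto\nabla\gamma$ has an $\R[z]$-linear left inverse.
\item[{\rm(ii)}] A smooth ideal is generated, in the local ring at any of its real zeros, by elements whose gradients at that zero are linearly independent.
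\item[{\rm(iii)}] Smoothness of algebras is preserved by finite products, by inverting an element, and by passing from $B$ to $B[T]/(P)$ for a monic $P$ with invertible discriminant.
\item[{\rm(iv)}] If a finitely generated $\R$-algebra $A$ is a domain, then $A[1/\delta]$ is smooth for some $\delta\ne0$.
\end{itemize}
\end{lemma}

The last two results are used only in Lemma~\ref{properlift} and Example~\ref{sharpvariables}, respectively.

\begin{theorem}[Hironaka \cite{Hironaka}]\label{resolution}
For each reduced affine variety $V$ over $\R$ there is a smooth closed subvariety $W\subset V\times\mathbb P^\nu$, defined over $\R$, whose projection to $V$ is an isomorphism over the smooth locus of $V$.
\end{theorem}

\begin{theorem}[Jelonek \cite{Jelonek}; see also \cite{JL}]\label{jelonek}
Let $F\colon\C^p\to\C^p$ be a polynomial mapping with dense image. Let $J_F$ be the set of finite limits of sequences $F(z^\ell)$ with $\|z^\ell\|\to\infty$. Then $J_F$ is empty or a hypersurface, and each of its points lies on a nonconstant polynomial curve $\C\to J_F$.
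\end{theorem}

\section{Smooth Liftings and Their Properties}\label{Sec:3}

\begin{definition}
A {\em smooth lifting} of $f\colon S\to\R^p$, with $n'$ additional variables, is a pair $(I,\phi)$. Here $I\subset\R[x,u_1,\ldots,u_{n'}]$ is a smooth ideal, $\phi\colon\R^{n+n'}\to\R^p$ is polynomial, and the real zero set $M$ of $I$ satisfies
\[
\pi(M)=S\quad\text{and}\quad\phi=f\circ\pi\ \text{ on }M.
\]
We apply this definition also to restrictions of $f$, whose domains may be empty.
\end{definition}

The following theorem is a nonsingular version of Motzkin's. As in \cite{Motzkin,Pecker}, inequalities are replaced by square roots and unwanted points are sent to infinity.

\begin{theorem}\label{lift}
Every semi-algebraic mapping $f\colon S\to\R^p$ has a smooth lifting with one additional variable.
\end{theorem}
\begin{proof}
In the first two steps we fix a prime ideal $\fp\subset\R[x]$. Let $X$ be its real zero set, let $A:=\R[x]/\fp$, and let $K$ be the fraction field of $A$. A {\em real point} of an $\R$-algebra is an $\R$-algebra homomorphism from it to $\R$.

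\smallskip
{\em Step 1: an algebra which describes $f$ over $X$.}
For each $k$, write the graph of $f_k$ as a finite union of pieces. Suppose that the equation $a(x,y_k)=0$ of a piece satisfies $a=0$ in $A[y_k]$. Then the fiber of this piece over any $x\in X$ is open and has at most one point, so it is empty. Let $\vartheta_k$ be the product of the polynomials $a$ of the remaining pieces. Then $\vartheta_k\ne0$ in $A[y_k]$, and $\vartheta_k(x,f_k(x))=0$ for all $x\in S\cap X$.

Next, write the graph of $f$ as a finite union of pieces $\{a=0,\ b_1>0,\ldots,b_\nu>0\}$ in $\R^n\times\R^p$. To each piece attach the algebra
\[
A[y_1,\ldots,y_p,v_1,\ldots,v_\nu]\big/(\vartheta_1,\ldots,\vartheta_p,\ a,\ b_1v_1^2-1,\ldots,b_\nu v_\nu^2-1).
\]
Let $B$ be the product of these algebras, taken modulo its nilpotent elements. By construction,
\begin{equation}\label{realpoints}
\{(\omega(x),\omega(y))\colon\omega\text{ is a real point of }B\}=\{(x,f(x))\colon x\in S\cap X\}.
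\end{equation}

The algebra $K[y]/(\vartheta_1,\ldots,\vartheta_p)$ has finite dimension over $K$. This property survives taking quotients, inverting an element and adjoining a square root. Thus $B\otimes_AK$ has finite dimension. Being reduced, it is a finite product of finite field extensions of $K$. These extensions have primitive elements, and after adding real constants to them we may assume that their minimal polynomials are distinct. Therefore
\[
B\otimes_AK\cong K[T]/(P)
\]
for a monic squarefree $P$. Multiplying the generator by a nonzero element of $A$, we may assume that $P\in A[T]$.

Both $B$ and $A[T]/(P)$ are finitely presented over $A$. Clearing denominators, we find $\delta_0\in\R[x]\setminus\fp$ such that
\begin{equation}\label{spread}
B[1/\delta]\cong A[1/\delta][T]/(P)
\end{equation}
as $A$-algebras, for every multiple $\delta\notin\fp$ of $\delta_0$. Replacing $\delta_0$ by a multiple, we may also assume that $A[1/\delta_0]$ is smooth and that the discriminant of $P$ is invertible in it. By Lemma~\ref{smooth}(iii), all the algebras \eqref{spread} are then smooth.

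\smallskip
{\em Step 2: one generator suffices.}
Fix such a $\delta$. Let $\theta\in B[1/\delta]$ be the class of $T$, and put
\[
u:=\theta+1/\delta.
\]
We claim that the $A$-subalgebra $A[u]$ is all of $B[1/\delta]$. This is trivial if $P=1$, so let $d:=\deg P\ge1$. Expanding the identity $P(u-1/\delta)=0$ in powers of $1/\delta$ gives
\[
(-1)^d\delta^{-d}+\sum_{j=0}^{d-1}c_j\delta^{-j}=0\qquad\text{with }c_j\in A[u].
\]
Multiplication by $\delta^{d-1}$ shows that $1/\delta\in A[u]$. Hence $\theta\in A[u]$ as well, which proves the claim.

Consequently $B[1/\delta]\cong\R[x,u]/I_1$ for a smooth ideal $I_1\supset\fp$, and $\delta$ is invertible modulo $I_1$. Let $\phi^1$ be a polynomial mapping whose components represent $y_1,\ldots,y_p$. By \eqref{realpoints}, the pair $(I_1,\phi^1)$ is a smooth lifting of the restriction of $f$ to $S\cap X\cap\{\delta\ne0\}$.

\smallskip
{\em Step 3: Noetherian induction.}
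Call a radical ideal $\fa\subset\R[x]$ {\em good} if the restriction of $f$ to the zeros of $\fa$ in $S$ has a smooth lifting $(I,\phi)$ with one additional variable and with $\fa\subset I$. The unit ideal is good. We show that every radical ideal is good; the zero ideal then gives the theorem.

Suppose not, and let $\fa$ be maximal among the radical ideals which are not good. Let $\fp$ be a minimal prime over $\fa$. Choose a multiple $\delta\notin\fp$ of the corresponding $\delta_0$ which lies in all other minimal primes over $\fa$. Then every zero of $\fa$ at which $\delta\ne0$ is a zero of $\fp$. Let $(I_1,\phi^1)$ be given by Step~2. The radical of $\fa+(\delta)$ strictly contains $\fa$, so it is good. Let $(I_2,\phi^2)$ be a lifting which shows this.

Since $\delta\in I_2$ and $\delta$ is invertible modulo $I_1$, we have $I_1+I_2=\R[x,u]$. Put $I:=I_1\cap I_2\supset\fa$. By the Chinese remainder theorem, $\R[x,u]/I$ is the product of two smooth algebras, and there is a polynomial mapping $\phi$ congruent to $\phi^i$ modulo $I_i$ for $i=1,2$. The real zero set of $I$ is the union of those of $I_1$ and $I_2$. Thus $(I,\phi)$ shows that $\fa$ is good, a contradiction.
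\end{proof}

With more variables, nothing has to be sent to infinity.

\begin{lemma}\label{properlift}
If $S$ is closed and $f$ is continuous, then $f$ has a smooth lifting such that $M\cap\pi^{-1}(L)$ is compact for every compact set $L\subset\R^n$.
\end{lemma}
\begin{proof}
The graph of $f$ is closed, and its projection to $\R^n$ is proper. By the finiteness theorem \cite[Theorem 2.7.2]{BCR}, the graph is a finite union of sets $\{b_1\ge0,\ldots,b_\nu\ge0\}$. Each of these is the image, under a proper projection, of the real points of the reduced variety $V=\{b_1=v_1^2,\ldots,b_\nu=v_\nu^2\}$.

Apply Theorem~\ref{resolution} to each $V$, to its singular locus, to the singular locus of the latter, and so on. We obtain finitely many smooth varieties $W$. Their sets of real points map properly to $\R^{n+p}$, and the union of the images is the graph of $f$.

From each $W$ remove the points at which the sum of the squares of the projective coordinates vanishes. This removes no real point. Since the complement of a hypersurface in projective space is affine, what remains is a smooth affine variety. The product of the coordinate rings of these varieties is a smooth algebra. Choose a finite list of generators of it which begins with $x_1,\ldots,x_n,y_1,\ldots,y_p$. Let $I$ be the ideal of relations among these generators, and put $\phi:=y$.
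\end{proof}

The mapping $r$ in the next lemma is a polynomial Newton step towards $M$. It is a constraint dissolving mapping in the sense of \cite{XLT}. Smoothness at the complex zeros is what allows us to choose it without denominators.

\begin{lemma}\label{retraction}
Let $I=(\gamma_1,\ldots,\gamma_\nu)\subset\R[z]$ be a smooth ideal with nonempty real zero set $M\subset\R^N$, and put $G:=\sum_j\gamma_j^2$. There is a polynomial mapping $r\colon\R^N\to\R^N$, equal to the identity on $M$, with the following property. For every polynomial mapping $\phi\colon\R^N\to\R^p$ and all sufficiently large integers $c$ and $\kappa$,
\begin{equation}\label{estimate}
\min_{w\in M}\big(\|\phi(r(z))-\phi(w)\|+\|z-w\|^2\big)\le c(1+\|z\|^2)^\kappa G(z)\qquad\text{for all }z\in\R^N.
\end{equation}
\end{lemma}
\begin{proof}
Let $\chi_i\in I$ represent the image of the $i$th unit vector under the left inverse of Lemma~\ref{smooth}(i). Then $\gamma-\sum_i\chi_i\,\partial\gamma/\partial z_i\in I^2$ for all $\gamma\in I$. Put $r(z):=z-\chi(z)$. This mapping is the identity on $M$, and Taylor's formula gives
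\begin{equation}\label{newton}
\gamma\circ r\in I^2\qquad\text{for all }\gamma\in I.
\end{equation}

The minimum in \eqref{estimate} is attained, because $M$ is closed and the expression is coercive in $w$. For $z\notin M$, let $\mu(z)$ be this minimum divided by $G(z)$, and put $\mu:=0$ on $M$. The function $\mu$ is semi-algebraic, and both sides of \eqref{estimate} vanish on $M$. By Lemma~\ref{growth}, it suffices to show that $\mu$ is bounded near each point $z^0$. This is clear if $z^0\notin M$.

Let $z^0\in M$. By Lemma~\ref{smooth}(ii), near $z^0$ the set $M$ is the zero set of a submersion whose components lie in $I$. Hence $\dist(z,M)=O(G(z)^{1/2})$ as $z\to z^0$. We apply this at $r(z)$, which also tends to $z^0$. By \eqref{newton} we have $G(r(z))=O(G(z)^2)$. So there is $w\in M$ with
\[
\|r(z)-w\|=O(G(z)).
\]
As $\phi$ is locally Lipschitz, $\|\phi(r(z))-\phi(w)\|=O(G(z))$. Finally, $\|z-r(z)\|=O(G(z)^{1/2})$ because $\chi_i\in I$, and so $\|z-w\|^2=O(G(z))$. Thus $\mu$ is bounded near $z^0$.
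\end{proof}

\section{Reduction to Degree Four}\label{Sec:4}

It is classical that a polynomial system can be replaced by one quartic equation, by naming intermediate results and summing squares \cite{BSS}. This does not suffice for us, since the penalty in \eqref{estimate} carries a weight of high degree. The next lemma produces such a weight within degree four. The idea is to impose each quadratic equation a second time, multiplied by a very large variable. That variable is obtained by repeated squaring, as is usual in the complexity theory of the reals; see, e.g., \cite{SS}.

\begin{lemma}\label{amplify}
Let $a_j=\sum_{i,i'=0}^Na_{jii'}z_iz_{i'}$, $j=1,\ldots,\nu$, be quadrics in $z\in\R^N$, where $z_0:=1$. Let $H\ge1$ satisfy $\sum_{i,i'}|a_{jii'}|\le H$ for all $j$, and put $\rho:=(1+\|z\|^2)^{1/2}$. For each integer $s\ge1$ there is an explicit polynomial $Q(z,v)$ of degree at most four, with $v\in\R^{N+s+2}$, such that:
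\begin{itemize}
\item[{\rm(i)}] $Q\ge\sum_ja_j^2$, and for each common zero $z$ of the $a_j$ there is $v$ with $Q(z,v)=0$;
\item[{\rm(ii)}] $v$ is bounded on every set on which $z$ and $Q$ are bounded;
\item[{\rm(iii)}] at every point where $Q\le\rho^2$, one has $|a_j(z)|\le H\sqrt Q\,(2\rho)^{1-2^s}$ for all $j$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $v:=(\omega_0,\ldots,\omega_s,\eta_0,\ldots,\eta_N)$. Let $Q$ be the sum of the squares of the $a_j$ and of the quadrics
\begin{align*}
&\omega_0-5\rho^2,&&\omega_i-\omega_{i-1}^2\quad(1\le i\le s),\\
&c_i:=\eta_i-\omega_sz_i\quad(0\le i\le N),&&b_j:=\sum_{i,i'}a_{jii'}z_i\eta_{i'}\quad(1\le j\le\nu).
\end{align*}
These satisfy the identity
\begin{equation}\label{identity}
\omega_sa_j=b_j-\sum_{i,i'}a_{jii'}z_ic_{i'}.
\end{equation}
The variables $\omega_0,\ldots,\omega_s,\eta_0,\ldots,\eta_N$ are successively determined, as polynomials, by $z$ and the values of the first three families of quadrics. This gives (ii). If these three families and the $a_j$ vanish, then so do the $b_j$, by \eqref{identity}. This gives (i).

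Suppose that $Q\le\rho^2$. Then each of the quadrics is at most $\sqrt Q\le\rho$ in absolute value. As $\rho\ge1$, we get $\omega_0\ge5\rho^2-\rho\ge4\rho$. If $\omega_{i-1}\ge2(2\rho)^{2^{i-1}}$, then $\omega_i\ge4(2\rho)^{2^i}-\rho\ge2(2\rho)^{2^i}$. Therefore $\omega_s\ge2(2\rho)^{2^s}$. On the other hand, \eqref{identity} gives $|\omega_sa_j|\le(1+H\rho)\sqrt Q\le2H\rho\sqrt Q$. This proves (iii).
\end{proof}

\begin{lemma}\label{quartic}
For every polynomial mapping $\Phi\colon\R^N\to\R^p$ there are a polynomial mapping $F(z,v)$ with values in $\R^p$ and a polynomial $t(z,v)\ge0$, both of degree at most four, such that:
\begin{itemize}
\item[{\rm(i)}] for each $z$ there is $v$ with $t(z,v)=0$, and $F(z,v)=\Phi(z)$ whenever $t(z,v)=0$;
\item[{\rm(ii)}] at each point $(z,v)$ one has $t\e\le F-\Phi(z')\le3t\e$, where either $z'=z$, or $z'=0$ and $\|z\|^2\le t$;
\item[{\rm(iii)}] $v$ is bounded on every set on which $z$ and $t$ are bounded.
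\end{itemize}
\end{lemma}
\begin{proof}
Write $\Phi=\sum_{|\alpha|\le d}\Phi_\alpha z^\alpha$ with $\Phi_\alpha\in\R^p$ and $d\ge2$. Let $\epsilon_1,\ldots,\epsilon_N$ be the unit multi-indices. Put $\xi_0:=1$ and $\xi_{\epsilon_i}:=z_i$, and introduce new variables $\xi_\alpha$ for $2\le|\alpha|\le d$. The quadrics
\[
a_{\alpha,i}:=z_i\xi_\alpha-\xi_{\alpha+\epsilon_i}\qquad(|\alpha|<d,\ 1\le i\le N)
\]
vanish simultaneously if and only if $\xi_\alpha=z^\alpha$ for all $\alpha$. Apply Lemma~\ref{amplify} to these quadrics in the variables $\xi$, with $H=2$ and $2^s\ge d+2$. We get a polynomial $Q$, and now $\rho^2=\sum_{|\alpha|\le d}\xi_\alpha^2$. Let $v$ collect all variables other than $z$, and put $\sigma:=\max|a_{\alpha,i}|\le\sqrt Q$.

For each $\alpha$, fix a chain $0=\alpha_0,\alpha_1,\ldots,\alpha_{|\alpha|}=\alpha$ with $\alpha_j=\alpha_{j-1}+\epsilon_{i_j}$. Telescoping gives
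\begin{equation}\label{telescope}
z^\alpha=\xi_\alpha+\sum_{j=1}^{|\alpha|}z^{\alpha-\alpha_j}a_{\alpha_{j-1},i_j}.
\end{equation}
In particular, $|z^\alpha-\xi_\alpha|\le d\rho^d\sigma$ for all $\alpha$. Define the polynomial
\[
L_\alpha:=\xi_\alpha+\sum_{j=1}^{|\alpha|}\xi_{\alpha-\alpha_j}a_{\alpha_{j-1},i_j},
\]
which has degree at most three. Comparing it with \eqref{telescope}, we obtain
\[
|L_\alpha-z^\alpha|\le d^2\rho^d\sigma^2\qquad\text{and}\qquad|L_\alpha|\le\rho+d\rho\sigma.
\]
\begin{itemize}
\item[Case 1.] $Q\le\rho^2$. Lemma~\ref{amplify}(iii) gives $\rho^d\sigma\le\sqrt Q$, so $|L_\alpha-z^\alpha|\le d^2Q$. Put $z':=z$.
\item[Case 2.] $Q>\rho^2$. Put $z':=0$. Then $\|z\|^2\le Q$, and
\[
|L_\alpha-(z')^\alpha|\le\rho+d\rho\sqrt Q+1\le(d+2)Q\le d^2Q.
\]
\end{itemize}
Now set
\[
t:=\Big(1+d^2\sum_\alpha\|\Phi_\alpha\|\Big)Q\qquad\text{and}\qquad F:=\sum_\alpha L_\alpha\Phi_\alpha+2t\e.
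\]
In both cases $\|F-2t\e-\Phi(z')\|\le t$, which proves (ii). Points with $t=0$ belong to Case~1, so (i) follows from Lemma~\ref{amplify}(i). If $z$ and $t$ are bounded, then so are the $a_{\alpha,i}$, and hence so are the $\xi_\alpha$, by induction on $|\alpha|$. Lemma~\ref{amplify}(ii) now gives (iii).
\end{proof}

\section{Existence of Exact Models}\label{Sec:5}

We first record what an exact model preserves.

\begin{lemma}\label{consequences}
Let $F\colon\R^N\to\R^p$ be an exact model of \eqref{problem}. Then the following hold.
\begin{itemize}
\item[{\rm(i)}] $F$ and \eqref{problem} have the same upper image. For each $\bar y\in\R^p$, the section $[F(\R^N)]_{\bar y}$ is bounded if and only if $[f(S)]_{\bar y}$ is.
\item[{\rm(ii)}] $F$ and \eqref{problem} have the same Pareto values and the same weak Pareto values.
\item[{\rm(iii)}] A point $z$ is a (weak) Pareto solution for $F$ if and only if $z\in M$ and $\pi(z)$ is a (weak) Pareto solution of \eqref{problem}. In particular, the Pareto fronts coincide.
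\end{itemize}
\end{lemma}
\begin{proof}
We have $f(S)\subset F(\R^N)\subset f(S)+\R^p_+$. This gives (i). It also shows that a point is (strictly) dominated by a value of $F$ if and only if it is (strictly) dominated by a value of $f$.

For (ii), it remains to check that every weak Pareto value $y$ of $F$ lies in $\cl f(S)$. Let $F(z^\ell)\to y$, and choose $x^\ell\in S$ and $t_\ell\ge0$ with
\begin{equation}\label{sandwich}
t_\ell\e\le F(z^\ell)-f(x^\ell)\le3t_\ell\e.
\end{equation}
If $\limsup t_\ell>0$, then $f(x^\ell)<y$ for some $\ell$, which is impossible. Hence $t_\ell\to0$ and $f(x^\ell)\to y$.

Finally, (E2) shows that no point outside $M$ is a weak Pareto solution. So (iii) follows from (E1) and (ii).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $S\subset\R^n$ be a nonempty semi-algebraic set, and let $f\colon S\to\R^p$ be a semi-algebraic mapping.
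\begin{itemize}
\item[{\rm(i)}] The problem \eqref{problem} has an exact model with one additional variable.
\item[{\rm(ii)}] The problem \eqref{problem} has an exact model $F$ of degree at most four.
\item[{\rm(iii)}] If $S$ is closed and $f$ is continuous, then the model in {\rm(ii)} can be chosen so that, for every $\bar y\in\R^p$, the set $\{F\le\bar y\}$ is bounded if and only if $\{x\in S\colon f(x)\le\bar y\}$ is bounded.
\end{itemize}
\end{theorem}
\begin{proof}
Let $(I,\phi)$ be any smooth lifting of $f$, with real zero set $M$. Take $G,r,c,\kappa$ from Lemma~\ref{retraction}, with $c\ge1$, and put
\begin{equation}\label{model}
t_0(z):=c(1+\|z\|^2)^\kappa G(z),\qquad\Phi(z):=\phi(r(z))+2t_0(z)\e.
\end{equation}
On $M$ we have $t_0=0$ and $\Phi=\phi=f\circ\pi$. Outside $M$ we have $t_0>0$. By \eqref{estimate}, for each $z$ there is $w\in M$ with
\begin{equation}\label{key}
t_0(z)\e\le\Phi(z)-f(\pi(w))\le3t_0(z)\e\qquad\text{and}\qquad\|z-w\|^2\le t_0(z).
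\end{equation}
So $\Phi$ is an exact model. Choosing the lifting of Theorem~\ref{lift} proves (i).

For (ii), let $F$ and $t$ be obtained from $\Phi$ by Lemma~\ref{quartic}. The set
\[
\widetilde M:=\{(z,v)\colon z\in M,\ t(z,v)=0\}
\]
satisfies (E1). Let $(z,v)\notin\widetilde M$. If $t(z,v)=0$, then $z\notin M$ and $F(z,v)=\Phi(z)$, so (E2) holds at this point by \eqref{key}. If $t(z,v)>0$, we add the inequalities of Lemma~\ref{quartic}(ii) to those of \eqref{key} at $z'$. This gives (E2) with the positive number $t(z,v)+t_0(z')$.

For (iii), start from the lifting of Lemma~\ref{properlift}, and let $L:=\{x\in S\colon f(x)\le\bar y\}$. By (E1), $L$ is bounded if $\{F\le\bar y\}$ is. Conversely, let $L$ be bounded, hence compact. If $\Phi(z)\le\bar y$ and $w$ is as in \eqref{key}, then $\pi(w)\in L$. So $w$ lies in the compact set $M\cap\pi^{-1}(L)$, and $\|z-w\|^2\le\bar y_1-\min_Lf_1$. Thus $\{\Phi\le\bar y\}$ is compact.

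Now let $F(z,v)\le\bar y$. By Lemma~\ref{quartic}(ii), we have $\Phi(z')+t\e\le\bar y$. Hence $z'$ lies in the compact set $\{\Phi\le\bar y\}$, and $t$ is bounded. Since $z=z'$ or $\|z\|^2\le t$, the point $z$ is bounded too. Lemma~\ref{quartic}(iii) bounds $v$.
\end{proof}

\begin{remark}
When $f$ is polynomial, \eqref{model} is a penalty function in the usual sense. Apply Theorem~\ref{lift} to the zero mapping on $S$, and then take $\phi:=f\circ\pi$. The mapping $\psi:=\pi\circ r$ and the polynomial $G$ depend only on $S$. For {\em every} polynomial objective $f$, the mapping
\[
f(\psi(z))+2c(1+\|z\|^2)^\kappa G(z)\,\e,\qquad z\in\R^{n+1},
\]
is an exact model as soon as $c$ and $\kappa$ are large enough.
\end{remark}

\begin{example}\label{sharpdegree}
Both bounds in Theorem~\ref{main} are sharp, already for $p=1$ and polynomial data. First, let $f(x)=x$ and $S=[0,\infty)$. A model without additional variables would agree with $x$ on $S$, hence on $\R$, and would violate (E2). Next, let
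\[
f(x)=x_1,\qquad S=\{x\in\R^2\colon(x_1x_2-1)^2=0,\ x_1\ge0\}.
\]
The infimum $0$ is not attained. A polynomial of degree at most three which is bounded below on $\R^N$ is a quadric, and it attains its infimum. So this problem has no exact model of degree at most three.
\end{example}

We turn to the conditions at infinity used in \cite{DJWZ,KPT}. For a polynomial mapping $F$, call a sequence $\{z^\ell\}$ {\em escaping at $\bar y$} if $\|z^\ell\|\to\infty$, $F(z^\ell)\le\bar y$, and $F(z^\ell)$ converges in $\R^p$. Escaping sequences of $f$ in $S$ are defined in the same way. A mapping is {\em proper at $\bar y$} if it has no such sequence. Put
\begin{align*}
\nu_F(z)&:=\min\Big\{\Big\|\sum_k\tau_k\nabla F_k(z)\Big\|\colon\tau\in\R^p_+,\ \sum_k\tau_k=1\Big\},\\
\Gamma(F)&:=\Big\{z\colon\sum_k\tau_k\nabla F_k(z)=\mu z\text{ for some nonzero }(\tau,\mu)\in\R^p_+\times\R\Big\}.
\end{align*}
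The {\em Palais--Smale condition}, the {\em Cerami condition} and {\em $M$-tameness} at $\bar y$ exclude, respectively, the escaping sequences with $\nu_F(z^\ell)\to0$, with $\|z^\ell\|\nu_F(z^\ell)\to0$, and with $z^\ell\in\Gamma(F)$.

\begin{corollary}\label{PS}
Let $S$ be closed, let $f$ be continuous, and let $F$ be the quartic model of Theorem~{\rm\ref{main}(iii)}. Let $\bar y\in f(S)$ be such that $[f(S)]_{\bar y}$ is bounded. Then the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] $f$ is proper on $S$ at $\bar y$;
\item[{\rm(ii)}] $F$ satisfies the Palais--Smale condition at $\bar y$;
\item[{\rm(iii)}] $F$ satisfies the Cerami condition at $\bar y$;
\item[{\rm(iv)}] $F$ is $M$-tame at $\bar y$.
\end{itemize}
Each of them implies that \eqref{problem} has a Pareto solution.
\end{corollary}
\begin{proof}
The point $\bar y$ is a value of $F$, and the section of $F$ at $\bar y$ is bounded by Lemma~\ref{consequences}. By the unconstrained case of \cite[Theorem 4.2]{DJWZ} (see also \cite{KPT}), each of (ii)--(iv) is then equivalent to the properness of $F$ at $\bar y$. When the section is bounded, properness means that the sublevel set is bounded. So Theorem~\ref{main}(iii) gives the equivalence with (i). Under (i), the sum $f_1+\cdots+f_p$ has a minimizer on the nonempty compact set $\{x\in S\colon f(x)\le\bar y\}$, and this minimizer is a Pareto solution.
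\end{proof}

\begin{remark}
The corollary fails if the Palais--Smale condition for $F$ is replaced by the constrained one of \cite{DJWZ}, which is formed with Lagrange multipliers. In the second problem of Example~\ref{sharpdegree}, the gradient of the equality constraint vanishes on $S$ and the inequality is inactive. The gradient of the Lagrangian is therefore always $(1,0)$. So the constrained condition holds, although there is no solution.
\end{remark}

Theorem~\ref{main} gives no bound on the size of a model. If only the weak Pareto values are to be preserved, a small model exists. In the next statement, polynomials are given as lists of monomials and coefficients are written in binary.

\begin{theorem}\label{polytime}
Let \eqref{problem} have polynomial data with integer coefficients. Suppose that we are given, in binary, an integer $R\ge1$ such that $\max_k|f_k(x^0)|\le R$ for some $x^0\in S$; the point $x^0$ need not be known. Then one can compute in polynomial time a polynomial mapping $F\colon\R^{n+n'}\to\R^p$, of degree at most four and with integer coefficients, such that the following hold.
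\begin{itemize}
\item[{\rm(i)}] $F$ and \eqref{problem} have the same weak Pareto values. If $p=1$, then $\inf F=\inf_Sf$.
\item[{\rm(ii)}] If $F(\zeta^\ell)$ converges to a weak Pareto value $\bar y$, then there are $x^\ell\in S$ with $\|x^\ell-\pi(\zeta^\ell)\|\to0$ and $f(x^\ell)\to\bar y$.
\end{itemize}
\end{theorem}
\begin{proof}
Introduce a variable for each arithmetic operation needed to evaluate the data, and a squared slack variable for each inequality. In polynomial time, this yields integer quadrics in variables $(x,y,\ldots)$ whose real zero set projects onto the graph of $f$ over $S$. Add two variables $\varepsilon,\lambda$ and the quadric $\varepsilon\lambda-1$. Denote the resulting quadrics by $a_1,\ldots,a_\nu$, their variables by $z$, and their real zero set by $Z$.

Take $E$ from Lemma~\ref{effective} and an integer $H$ as in Lemma~\ref{amplify}. Let $s$ be least with $2^s\ge E+\nu H+2$. Then $s$ is bounded by a polynomial in the input length. With $Q$ from Lemma~\ref{amplify}, put
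\[
t:=(R+1)(\varepsilon^2+Q)\qquad\text{and}\qquad F:=y+2t\e.
\]
This mapping is computable in polynomial time. From $1\le|\varepsilon\lambda|+|\varepsilon\lambda-1|\le\rho(|\varepsilon|+\sqrt Q)$ we get $t\ge1/(2\rho^2)$. We claim that at each point there is $x'\in S$ with
\begin{equation}\label{everywhere}
t\e\le F-f(x')\le3t\e.
\end{equation}
\begin{itemize}
\item[Case 1.] $Q\le\rho^2$. Since $\nu H^2<2^{2\nu H}$, Lemma~\ref{amplify}(iii) gives
\[
\sum_ja_j(z)^2\le\nu H^2(2\rho)^{4-2^{s+1}}<(2\rho)^{-2E}.
\]
By Lemma~\ref{effective}, some point $(x',f(x'),\ldots)\in Z$ lies within distance $1/(2\rho^2)\le t$ of $z$. This gives \eqref{everywhere}, and also $\|x-x'\|\le t$.
\item[Case 2.] $Q>\rho^2$. Then $|y_k-f_k(x^0)|\le\rho+R\le t$ for all $k$, so $x':=x^0$ satisfies \eqref{everywhere}.
\end{itemize}

On the set $\{Q=0\}$, the mapping $F$ takes all the values $f(x)+2(R+1)\varepsilon^2\e$ with $x\in S$ and $\varepsilon\ne0$. Hence $f(S)$ lies in the closure of the image of $F$. Together with \eqref{everywhere}, this shows that the values of $F$ and of $f$ strictly dominate the same points. In particular, the infima agree when $p=1$, and every weak Pareto value of \eqref{problem} is one of $F$.

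Conversely, let $F(\zeta^\ell)$ converge to a weak Pareto value $\bar y$ of $F$, and let $x^\ell$ be the point $x'$ attached to $\zeta^\ell$. As in \eqref{sandwich}, we get $t(\zeta^\ell)\to0$ and $f(x^\ell)\to\bar y$. This completes (i). Since $Q\le t$, Case~1 applies for all large $\ell$, and (ii) follows.
\end{proof}

\begin{remark}
Some bound such as $R$ must be part of the input. Indeed, for $p=1$ we have $\inf F\le F(0)$, and $F(0)$ has polynomially many bits. But the minimum of $x_n$ subject to $x_1=2$ and $x_{i+1}=x_i^2$ is $2^{2^{n-1}}$. Note also that the mapping of Theorem~\ref{polytime} attains none of its weak Pareto values, so it does not preserve the existence of solutions.
\end{remark}

\section{Upper Images and Pareto Fronts}\label{Sec:6}

Because Theorem~\ref{main} allows arbitrary semi-algebraic data, it can be applied directly in the space of values. We use the following observation twice.

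\begin{lemma}\label{thin}
Let $Y\subset\R^p$ be a nonempty semi-algebraic set, no two points of which differ by a positive multiple of $\e$. Then $Y+\R^p_+$ is the upper image of a polynomial mapping $\R^p\to\R^p$.
\end{lemma}
\begin{proof}
If $p=1$, then $Y=\{a\}$, and we take $u\mapsto a+u^2$. Otherwise, the linear mapping $y\mapsto(y_1-y_p,\ldots,y_{p-1}-y_p)$ is injective on $Y$. Let $S\subset\R^{p-1}$ be the image of $Y$, and let $f\colon S\to Y$ be the inverse mapping. Apply Theorem~\ref{main}(i) and Lemma~\ref{consequences}(i).
\end{proof}

\begin{theorem}\label{upper}
For a set $U\subset\R^p$, the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] $U$ is nonempty and semi-algebraic, and $U+\R^p_+=U$;
\item[{\rm(ii)}] $U$ is the upper image of a problem \eqref{problem} with polynomial data;
\item[{\rm(iii)}] $U$ is both the image and the upper image of a polynomial mapping $\R^{p+1}\to\R^p$;
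\item[{\rm(iv)}] $U$ is both the image and the upper image of a polynomial mapping of degree at most four on some $\R^N$.
\end{itemize}
If such a set $U$ is closed, then it is the upper image of a polynomial mapping $\R^p\to\R^p$.
\end{theorem}
\begin{proof}
Each of (iii) and (iv) implies (ii), and (ii) implies (i). Assume (i), and let $F$ be an exact model of the problem with $S=U$ and $f$ the identity. The image of $F$ contains $U$ and is contained in $U+\R^p_+=U$. So Theorem~\ref{main} gives (iii) and (iv).

Now let $U$ be closed. If $U=\R^p$, take the identity. Otherwise, let $Y\subset U$ be the boundary of $U$. For $y\in U$ and $t>0$, the point $y+t\e$ is interior to $U$, so Lemma~\ref{thin} applies to $Y$. Since $U\ne\R^p$, each ray $y-\R_+\e$ with $y\in U$ leaves $U$, and hence meets $Y$. Thus $U=Y+\R^p_+$.
\end{proof}

An {\em antichain} is a subset of $\R^p$ in which no point dominates another. The second part of the next theorem says that the attained Pareto values may form an arbitrary semi-algebraic subset of the Pareto values.

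\begin{theorem}\label{front}
\begin{itemize}
\item[{\rm(i)}] A set $A\subset\R^p$ is the Pareto front of a problem with polynomial data if and only if it is a semi-algebraic antichain. In this case, it is the Pareto front of a polynomial mapping $\R^p\to\R^p$, and also of a polynomial mapping of degree at most four.
\item[{\rm(ii)}] Let $V\subset\R^p$ be a nonempty closed semi-algebraic antichain, and let $A\subset V$ be semi-algebraic. Then there is a polynomial mapping whose set of Pareto values is $V$ and whose Pareto front is $A$. It can be chosen either on $\R^{p+1}$ or of degree at most four.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The Pareto front is the set of minimal points of the upper image, so it is a semi-algebraic antichain. Conversely, let $A$ be a semi-algebraic antichain. If $A=\emptyset$, take the identity on $\R^p$. Otherwise, $A$ is the set of minimal points of $A+\R^p_+$, and we apply Lemma~\ref{thin} and Theorem~\ref{upper}(iv).

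(ii) Let $S:=A\cup(V+(0,1]\e)$, and let $f$ be the identity. Then $\cl S=V+[0,1]\e$. A point $y+t\e$ with $y\in V$ and $0<t\le1$ is dominated by $y+(t/2)\e\in S$. Since $V$ is an antichain, no point of $S$ dominates a point of $V$, and $V\cap S=A$. So this problem has Pareto values $V$ and Pareto front $A$. Apply Theorem~\ref{main} and Lemma~\ref{consequences}.
\end{proof}

\begin{example}\label{sharpvariables}
None of the numbers $4$, $p+1$ and $p$ above can be lowered. If a polynomial mapping $F$ has the open orthant as its upper image, then $F_1$ has an unattained finite infimum, so $\deg F_1\ge4$. For the dimensions, let
\[
Y:=\{y>0\colon y_1\cdots y_p=1\}\qquad\text{and}\qquad U:=\{y>0\colon y_1\cdots y_p>1\}.
\]

Suppose that $U$ is the upper image of a polynomial mapping $F\colon\R^p\to\R^p$. A polynomial in one variable has closed image, so $p\ge2$. Given $y\in Y$, choose $z^\ell$ with $F(z^\ell)\le y+\e/\ell$. Since $F(z^\ell)\in U$, these values converge to $y$. Thus
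\[
Y\subset\cl F(\R^p)\setminus F(\R^p).
\]
The set on the right has smaller dimension than $F(\R^p)$, by \cite[Proposition 2.8.13]{BCR}. Hence $\dim F(\R^p)=p$, and the complexification of $F$ has dense image. Moreover, $Y\subset J_F$. As $Y$ is Zariski dense in the irreducible complex hypersurface $\Sigma:=\{y_1\cdots y_p=1\}$, the set $\Sigma$ is a component of $J_F$. Choose a point of $\Sigma$ lying on no other component. Theorem~\ref{jelonek} gives a nonconstant polynomial curve in $J_F$ through this point, and the curve must lie in $\Sigma$. This is impossible, because polynomials whose product is $1$ are constant. So $U$ needs $p+1$ variables.

Next, let $p\ge2$, and suppose that a polynomial mapping $F\colon\R^{p-1}\to\R^p$ has Pareto front $Y$. Then $F^{-1}(Y)$ has dimension $p-1$, and so it has interior points. Hence $F_1\cdots F_p\equiv1$ and $F$ is constant, a contradiction. Thus the front $Y$ and the closed upper image $Y+\R^p_+$ need $p$ variables. For $p=2$, both are realized by
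\[
F(a,b):=\big(a^2+\gamma^2,\ b^2(1-\gamma)^2+\gamma^2\big),\qquad\gamma:=ab-1.
\]
Indeed, the Cauchy--Schwarz inequality gives $F_1F_2\ge(ab(1-\gamma)+\gamma^2)^2=1$, while $F(a,1/a)=(a^2,a^{-2})$.
\end{example}

\section{Conclusions and Further Discussions}\label{Sec:7}

As far as Pareto solutions and Pareto values are concerned, unconstrained quartic problems are as general as all semi-algebraic vector optimization problems. In particular, the only restrictions on upper images and Pareto fronts are those imposed by the order and by semi-algebraicity. Our models need not be convex, and they may have additional local solutions. Two questions remain.
\begin{itemize}
\item[(i)] [Size of exact models] We have no useful bound on the degree in Theorem~\ref{main}(i), nor on the number of variables in Theorem~\ref{main}(ii). Under the assumptions of Theorem~\ref{polytime}, is there an exact model of polynomial size?
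\item[(ii)] [Small models] Which nonclosed upper images can be realized with $p$ variables? Which upper images arise from mappings of degree two or three? Example~\ref{sharpvariables} shows that there are obstructions in both cases.
\end{itemize}

\end{document}
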